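# Square Root Laws for Robust Stock Allocation with Many Periods and Nonidentical Retailers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust one-warehouse, $N$-retailer stock allocation model of Jackson, Muckstadt, and Li (2019) under its explicit risk pooling uncertainty set. Their square root law for the central reserve concerns a continuous relaxation with two periods and identical, uncorrelated retailers. We prove a two-sided law for the unrelaxed problem with any number of periods and uncorrelated retailers having arbitrary means, variances, backorder weights, and initial stocks. If the optimal cost is positive and all subsets of retailers are pooled, the safety reserve lies between one half and one times a weighted sum of square roots, up to lower-order terms. We obtain sharp constants for every pooling depth. With common variances and weights, enough retailers, and sufficient depth, we also find the exact effect of risk pooling on the optimal targets for any horizon. This formula respects integrality and solves the original problem under explicit sign conditions. Finally, at full depth, a polynomial-size linear program solves the uncorrelated problem exactly for two periods, and to within a quantity of stock independent of $N$ for longer horizons. Exact solution is NP-hard for three periods.

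**Keywords:** multiechelon inventory • robust optimization • risk pooling • square root law

## 1. Introduction

In this paper, we ask how much stock a warehouse should withhold from its retailers when it can ship several times before being resupplied. The question goes back to Clark and Scarf (1960) and Eppen and Schrage (1981). Eppen (1979) gives the classical square root law for pooled inventories. Because the stochastic allocation problem has a large state space, analytical work has concentrated on two allocation opportunities, as in Jackson and Muckstadt (1989) and McGavin et al. (1993).

Jackson, Muckstadt, and Li (2019), henceforth JML, formulate the problem robustly; an earlier version is Jackson and Muckstadt (2015). Their adversary faces a square root bound on the normalized demand of every set of at most $\bar n$ retailers. They solve the general model by Benders' decomposition with a mixed-integer subproblem. Their main theorem treats two periods and identical, uncorrelated retailers with no initial stock. It makes the number of replenished retailers continuous and ignores the upper bounds on the targets. For $\bar n\ge4$, and sufficiently many retailers and stock, the optimal reserve is then $\frac12\delta\sigma_1\sqrt{n^*}$, where

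$$
n^*=\frac{w_2N}{w_1+w_2}\quad\text{or}\quad n^*=\frac{\bar n}{(1+\sqrt{1-\bar n/N})^2},\tag{1}
$$

according to whether $\bar n/N$ is above or below $1-(w_1/(w_1+2w_2))^2$.

Closed forms are known for other robust inventory models. Mamani et al. (2017) treat a single location. Wang et al. (2025) reduce a distribution problem with replenishment to a transportation problem, which they solve under Monge conditions. We know of no published extension of JML's reserve formula to longer horizons or nonidentical retailers.

Our first contribution, Theorem 1, bounds the reserve from both sides in JML's original problem. It assumes uncorrelated demands and a positive optimal cost, and places no other restriction on the horizon, the retailers, the stock, or the depth. Both constants are sharp. It shows that JML's factor $\frac12$ is one end of a range: at full depth, a fixed spread in mean demands moves it to $1$.

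Our second contribution, Theorem 2, is an exact solution for any horizon when variances and weights are common across retailers. Means and initial stocks may differ. The result needs enough retailers per period and sufficient depth, and it solves the original problem under sign conditions that we state. We complement these theorems with a compact linear program and a hardness result, both at full depth.

Several of our tools are established ones. The greedy worst-case vector is that of Edmonds (1970), used for one period in JML's Lemma 5. Relaxing the adversary's integer program is the approach of Ardestani-Jaafari and Delage (2016). Randomized rounding of fractional solutions is standard in submodular maximization (Calinescu et al. 2011), and we also use the laminar rounding of Edmonds (1970) and Budish et al. (2013).

## 2. Multiperiod Stock Allocation

In this section, we recall the model and then describe its worst-case demands.

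### 2.1. The Robust Model

There are $N$ retailers and $T\ge2$ periods. The warehouse starts with stock $v_0\ge0$, and retailer $i$ with net inventory $v_i$. Except in Proposition 5, demands are uncorrelated:
$$d_{it}=\mu_{it}+\sigma_{it}\varepsilon_{it},\qquad \mu_{it}\ge0,\quad\sigma_{it}>0.$$
Put $E_{is}=\varepsilon_{i1}+\dots+\varepsilon_{is}$. For $\delta>0$ and *depth* $\bar n\in\{1,\dots,N\}$, the uncertainty set is

$$
U=\Big\{\varepsilon:\ \varepsilon_{it}\le\delta\ \ \forall i,t;\quad \sum_{i\in I}E_{is}\le\delta\sqrt{s|I|}\ \ \forall s,\ \forall I\text{ with }|I|\le\bar n\Big\}.
$$

We call $\bar n=N$ *full depth*.

In period $t$, retailer $i$ is raised to a target $y_{it}$ if it is below that target. By JML's equation (16), the worst-case total shipment is

$$
S(y)=\max_{\varepsilon\in U}\sum_i\max_t\Big(y_{it}-v_i+\sum_{s<t}d_{is}\Big)^+ .
$$

Let $w_{it}>0$ be the backorder weights, and let $\bar d_{it}=\mu_{it}+\delta\sigma_{it}$. Following JML's equations (11)–(15), the problem is

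$$
\min_{B\ge0}\ \sum_tB_t\quad\text{s.t.}\quad S(y)\le v_0,\qquad y_{it}=\bar d_{it}-B_t/w_{it}.\tag{P}
$$

### 2.2. Worst-Case Demand

**Baseline Demand and the Reserve.** Define

$$
m_{is}=\min_{s'\le s}\sigma_{is'},\qquad \hat d_{is}=\mu_{is}+\delta(\sigma_{is}-m_{is}),\qquad Y_{it}=y_{it}-v_i+\sum_{s<t}\hat d_{is}.
$$

We call $\hat d$ the *baseline demand*. It is the mean demand whenever $\sigma_{it}$ is nonincreasing in $t$, as in JML's experiments. The correction for rising variability reflects the adversary's freedom to offset a high late demand with a low early one.

Under baseline demand, total shipments are $S^0(y)=\sum_i\max_tY_{it}^+$. The *safety reserve* is the stock that is then never shipped:

$$R=v_0-S^0(y).$$

The stock held back in period 1 is always at least $R$. The two coincide in the solution given by JML's theorem.

**Shipment Patterns.** A *pattern* is a 0–1 array $\pi=(\pi_{it})$ with at most one 1 in each row. It selects the last shipment period of each retailer. Let $\Pi$ be the set of patterns and $\bar\Pi$ its convex hull. Then

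$$
S(y)=\max_{\pi\in\Pi}\{Y\cdot\pi+G(\pi)\},\qquad
G(\pi)=\max_{\varepsilon\in U}\sum_{i,t}\pi_{it}\sum_{s<t}(d_{is}-\hat d_{is}).\tag{2}
$$

Thus (P) is a linear program with one constraint per pattern. A pattern is *binding* if its constraint holds with equality.

For $s=1,\dots,T-1$, let

$$
c^s_{it}=\begin{cases}0&t\le s,\\ m_{is}&t=s+1,\\ m_{is}-m_{i,s+1}&t>s+1.\end{cases}
$$

Let $0<u_1<u_2<\cdots$ be the distinct positive values of $c^s$, and put $u_0=0$. The *level sets* of period $s$ are $A=\{(i,t):c^s_{it}\ge u_j\}$, with weights $a_A=\delta\sqrt s\,(u_j-u_{j-1})$. There are at most $2N$ per period, and we treat those of different periods as distinct.

Write $\pi(A)=\sum_{(i,t)\in A}\pi_{it}$ and $\nu_s(u,\pi)=\sum_{i,t}\pi_{it}1_{\{c^s_{it}>u\}}$. The *pooled demand* of a nonnegative array $\pi$ is

$$
\Gamma(\pi)=\sum_Aa_A\sqrt{\pi(A)}=\delta\sum_{s<T}\sqrt s\int_0^\infty\sqrt{\nu_s(u,\pi)}\,du.\tag{3}
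$$

This function is concave, nondecreasing, subadditive, and homogeneous of degree $\frac12$. Set

$$
K=\tfrac12T(T-1)\,\delta\max_i\sigma_{i1},\qquad b=\sqrt{N/\bar n},\qquad h(n)=\max\{\sqrt n,\ n/\sqrt{\bar n}\}.
$$

Note that $\sum_Aa_A\le K$, and that $K$ does not grow with the number of retailers.

**Lemma 1.** *For every $\pi\in\Pi$:*

(a) $G(\pi)\le\sum_Aa_A\,h(\pi(A))\le b\,\Gamma(\pi)$.

(b) $G(\pi)\ge\Gamma(\pi)-K/4$. *Moreover, $G(\pi)\ge\Gamma(\pi)$ if, for every $s$, each level set $A$ of period $s$ has $\pi(A)=0$ or $\pi(A)\ge s$.*

**Proof.** All proofs are collected in the appendix.

**Lemma 2.** *For every $y$ and every $\pi\in\bar\Pi$, we have $S(y)\ge Y\cdot\pi+\Gamma(\pi)-K$.*

**Chords.** To respect integrality, we use chords of the square root in place of tangents. For $x\ge0$ and $k=\lfloor x\rfloor$, let

$$
g(x)=\sqrt{k+1}-\sqrt k,\qquad r(x)=\frac{\sqrt{k(k+1)}}{\sqrt k+\sqrt{k+1}}.
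$$

Then $\sqrt n\le r(x)+g(x)n$ for all integers $n\ge0$, with equality at $n=k$ and $n=k+1$. Also $|r(x)-\frac12\sqrt x|\le\frac12g(x)$, because both numbers lie between $\frac12\sqrt k$ and $\frac12\sqrt{k+1}$.

## 3. Solution Techniques

### 3.1. The General Case: A Square Root Law

We begin with the idea at full depth. Linear programming duality provides a mixture $\pi^*$ of binding patterns. Baseline demand already accounts for $Y\cdot\pi^*$, so the reserve is at most $\Gamma(\pi^*)$. On the other hand, the adversary may apply $\pi^*$ to only a random fraction $\theta$ of the retailers. The baseline shipments it gives up then scale with $\theta$, whereas the pooled demand it gains scales with $\sqrt\theta$. Comparing the two near $\theta=1$ shows that the reserve cannot be much below $\frac12\Gamma(\pi^*)$.

For general depth, the lower constant is

$$\kappa=\frac1{2(b+\sqrt{b^2-1})}.$$

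**Theorem 1.** *Suppose the optimal value of (P) is positive. Let $B^*$ be any optimal solution, with targets $y^*$ and safety reserve $R$.*

(1) *There exist $\lambda>0$ and a convex combination $\pi^*$ of binding patterns such that $\sum_i\pi^*_{it}/w_{it}\le\lambda$ for all $t$, with equality whenever $B_t^*>0$.*

(2) *For any such $\pi^*$, with $\Gamma^*=\Gamma(\pi^*)$,*

$$
\kappa\Gamma^*-\sqrt{K\kappa\Gamma^*}-K\ \le\ R\ \le\ b\,\Gamma^*.\tag{4}
$$

(3) *We have $\Gamma^*\le K\sqrt N$. If $N'$ retailers receive stock in period 1, and $B_t^*>0$ for some $t\ge2$, then*

$$
\Gamma^*\ge\delta\,\sigma_{\min}\sqrt{\frac{N'w_{\min}}{T\,w_{\max}}},
$$

*where the extrema are over all retailers and periods.*

(4) *For every fixed ratio $\bar n/N$, the constants are sharp already when $T=2$. The upper bound is attained. For each $\kappa'>\kappa$, there are instances with $K$ fixed, $\Gamma^*\to\infty$, and $R\le\kappa'\Gamma^*$.*

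Fix $T$ and $\delta$, and keep the standard deviations and weights in fixed positive ranges. Under the condition in part (3), the reserve is of order exactly $\sqrt N$ whenever $N'$ and $\bar n$ are proportional to $N$. The constants do not depend on the means or on the initial stocks.

The depth matters. If $\bar n$ is large but $\bar n/N$ is small, the bounds have orders $\sqrt{\bar n}$ and $N/\sqrt{\bar n}$, and both occur. Indeed, $\kappa\sqrt N$ equals $\frac12\sqrt{n^*}$ for the second value in (1). JML's shallow-depth solution thus corresponds to the lower end of (4).

At full depth, (4) places $R$ between $\frac12\Gamma^*$ and $\Gamma^*$, up to lower-order terms. Corollary 1 below shows that identical retailers attain the lower end for every horizon. The next result describes the upper end.

**Proposition 1.** *In Theorem 1, let $\bar n=N$ and $\eta>0$. Let $D$ be the number of retailers for which the two largest of $0,Y_{i1},\dots,Y_{iT}$ differ by less than $\eta$. Then*

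$$0\le\Gamma^*-R\le K/2+2K\sqrt D+K^2/\eta.$$

*In particular, suppose that $\mu_{it}=\mu_t+\zeta i/N$ for a fixed $\zeta>0$, and that the retailers are otherwise identical. Then $R=\Gamma^*-O(N^{1/3})$ for fixed $T$ and $K$.*

When $\Gamma^*$ is of order $\sqrt N$, an arbitrarily small fixed spread in the means therefore moves the limiting ratio $R/\Gamma^*$ from $\frac12$ to $1$.

### 3.2. The General Case: A Compact Linear Program

At full depth, Lemmas 1 and 2 also remove the need for a mixed-integer subproblem. For each level set $A$, let $\theta_A$ be a probability vector on $\{0,\dots,N-1\}$. Consider the linear program

$$
\begin{aligned}
\min_{B,\theta,x\ge0}\ &\sum_tB_t\\
\text{s.t.}\ \ &x_i\ge Y_{it}+\sum_{A\ni(i,t)}a_A\sum_k\theta_{Ak}\,g(k)\quad\forall i,t,\\
&\sum_ix_i+\sum_Aa_A\sum_k\theta_{Ak}\,r(k)\le v_0,\qquad \sum_k\theta_{Ak}=1\quad\forall A,
\end{aligned}\tag{5}
$$

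in which $Y$ is the affine function of $B$ defined above. It has $O(N^2T)$ variables and $O(NT)$ constraints, apart from nonnegativity.

**Proposition 2.** *Let $\bar n=N$. Every $B$ feasible for (5) is feasible for (P). If $v_0\ge K$, the value of (5) is at most the value of (P) with initial stock $v_0-K$. If $T=2$, then (5) solves (P) exactly.*

Unless P = NP, exactness cannot be recovered efficiently for longer horizons.

**Proposition 3.** *Deciding whether the optimal value of (P) is positive is NP-hard, even for $T=3$, $\bar n=N$, unit weights, and zero retailer stocks.*

### 3.3. Many Periods, Common Variances, and Common Weights

We now assume $\sigma_{it}=\sigma_t$ and $w_{it}=w_t$. The means, the initial stocks, and the time profile of $\sigma_t$ remain arbitrary. Let $n_t=\sum_i\pi_{it}$ and $N_t=n_t+\dots+n_T$. Then (3) depends only on $n=(n_t)$:

$$
\Gamma(n)=\sum_{t=2}^T\big(\alpha_t\sqrt{n_t}+\beta_t\sqrt{N_t}\big),
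$$

where $\alpha_t=\delta\sqrt{t-1}\,m_t$ and $\beta_t=\delta\sqrt{t-1}\,(m_{t-1}-m_t)$.

**The Problem with Free Targets.** Write $y_{it}=\bar d_{it}-z_t$, and let $\bar Y$ be the value of $Y$ at $z=0$. Fix a nonempty set $\mathcal T$ of *rationed* periods. The analogue of JML's case is $\mathcal T=\{1,\dots,T\}$. Put

$$
n_t^*=\frac{Nw_t}{\sum_{s\in\mathcal T}w_s}\ \ (t\in\mathcal T),\qquad n_t^*=0\ \ (t\notin\mathcal T),\qquad N_t^*=n_t^*+\dots+n_T^*.
$$

Like JML, we first drop the bounds on the targets and consider only patterns that serve every retailer. Unlike JML, we keep the patterns integral:

$$
\min_{z\in\mathbb R^T}\ n^*\cdot z\quad\text{s.t.}\quad(\bar Y\cdot\pi)-z\cdot n+G(\pi)\le v_0\ \text{ for all }\pi\in\Pi\text{ with no zero row}.\tag{P$'$}
$$

The next lemma returns us to the original problem. A proper subset $\mathcal T$ covers situations in which some periods are fully protected.

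**Lemma 3.** *Let $z^*$ solve (P′). Suppose that $z_t^*\ge0$ on $\mathcal T$, that $z_t^*\le0$ off $\mathcal T$, and that $\bar d_{i1}-(z_1^*)^+\ge v_i$ for all $i$. Then $B_t=w_t(z_t^*)^+$ solves (P).*

The *baseline problem* is (P′) with $G$ replaced by zero. It is the dual of a deterministic transportation problem that assigns $n_t^*$ retailers to period $t$. Define

$$
Q=\sum_{t=2}^T\big[\alpha_t\,r(n_t^*)+\beta_t\,r(N_t^*)\big],\qquad
q_1=0,\qquad q_t=\alpha_t\,g(n_t^*)+\sum_{s=2}^t\beta_s\,g(N_s^*)\quad(t\ge2).\tag{6}
$$

**Theorem 2.** *Assume common variances and weights, and suppose that*

- *(C1) for each $t\ge3$, either $n_t^*=0$ or $n_t^*\ge t-1$;*
- *(C2) $r(N_2^*)+Ng(N_2^*)\ge N/\sqrt{\bar n}$.*

*Let $y^0$ be optimal targets for the baseline problem.*

(1) *Optimal targets for (P′) are given by $y^*_{it}=y^0_{it}-q_t-Q/N$.*

(2) *The first-period holdback $v_0-\sum_i(y^*_{i1}-v_i)$ exceeds its baseline value by exactly $Q$.*

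(3) *There is a mixture of binding patterns in which, on average, $n_t^*$ retailers receive their last shipment in period $t$.*

(4) *If none of $n_t^*,N_t^*$ $(t\ge2)$ is an integer, every optimal solution of (P′) has the form in part (1) for some optimal $y^0$.*

Condition (C1) is empty for $T=2$, and it holds for large $N$ when the weights are fixed. Condition (C2) always holds at full depth. When all periods are rationed and $N\to\infty$, its threshold for $\bar n/N$ tends to

$$
1-\Big(\frac{w_1}{w_1+2(w_2+\dots+w_T)}\Big)^2,
$$

which is JML's critical fraction when $T=2$.

**Corollary 1.** *Assume (C1) and (C2), identical retailers with $v_i=0$, and $\mathcal T=\{1,\dots,T\}$. Then (P′) is solved by*

$$
y_t^*=\frac{v_0-Q}N-\sum_{s<t}\hat d_s-q_t .
$$

*If $Q\le v_0\le Q+N\min_t(\bar Y_t+q_t)$, these targets solve (P), and $R=Q$. For fixed $T$, $\delta$, weights, and variances,*

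$$
Q=\frac12\sum_{t=2}^T\big(\alpha_t\sqrt{n_t^*}+\beta_t\sqrt{N_t^*}\big)+O(N^{-1/2}).
$$

For $T=2$, we have $Q=\delta\sigma_1r(n_2^*)$. Replacing the chord by the tangent gives JML's formulas for the first case of (1). With equal weights, constant $\sigma$, full depth, and $N\ge T(T-1)$,

$$
Q=\delta\sigma\,r(N/T)\sum_{s=1}^{T-1}\sqrt s .
$$

This is about $\frac13\delta\sigma T\sqrt N$ for large $T$. In this regime, the reserve grows with the square root of the number of retailers but linearly with the horizon.

**Shallow Depth.** The second case of (1) also has an exact integer form.

**Proposition 4.** *Let $T=2$ and $\mathcal T=\{1,2\}$, let the retailers be identical with $v_i=0$, and suppose (C2) fails. Then (P′) is solved by*

$$y_1^*=\frac{v_0-Q'}N,\qquad y_2^*=\frac{v_0}N-\mu_1-\frac{\delta\sigma_1}{\sqrt{\bar n}},$$

*where*

$$
Q'=\delta\sigma_1\max_{k=0,\dots,N-1}\frac{\sqrt k-k/\sqrt{\bar n}}{1-k/N}\ \le\ \kappa\,\delta\sigma_1\sqrt N .
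$$

**Correlated Demands.** JML model correlation by $d_t=\mu_t+C_t\varepsilon_t$. For a common correlation $\rho\in[0,1]$, take the symmetric factor

$$
C_t=\sigma_t\big(\sqrt{1-\rho}\,I+\xi\,\mathbf 1\mathbf 1^{\top}\big),\qquad \xi=\frac{\sqrt{1+(N-1)\rho}-\sqrt{1-\rho}}N,
$$

and use these demands in the definition (2) of $G$.

**Proposition 5.** *Suppose $\bar n=N\ge T$, the sequence $\sigma_t$ is nonincreasing, and (C1) holds. Then Theorem 2 holds for these demands with $Q$ replaced by $\sqrt{1-\rho}\,Q$ and $q_t$ replaced by $\sqrt{1-\rho}\,q_t+\chi_t$, where $\chi_t=\xi\delta\sqrt N\sum_{s<t}\sqrt s\,c^s_{it}$ (which does not depend on $i$).*

## 4. Numerical Results

We compare Corollary 1 with the reserves that JML computed by decomposition in their Table 4. The instance has $N=\bar n=4$, $T=2$, $\mu_t=25$, $\sigma_t=15\sqrt5$, $\delta=2$, and $v_0=200+30\sqrt{40}$. This value of $v_0$ lies in the range required by the corollary.

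**Table 1.** Central Reserve for Four Identical Retailers

| $w_2/w_1$ | $n_2^*$ | JML's formula | $Q=\delta\sigma_1r(n_2^*)$ | JML's computed reserve |
|---|---|---|---|---|
| 1 | 2 | 47.43 | 52.23 | 52.23 |
| 2 | 8/3 | 54.77 | 52.23 | 52.23 |
| 4 | 16/5 | 60.00 | 62.27 | 62.27 |

The exact formula reproduces all three reported values. JML attribute the equality of the first two to integrality, and the formula confirms this, since both cases have $\lfloor n_2^*\rfloor=2$. In the first row, $n_2^*$ is an integer, so part (4) of Theorem 2 does not assert uniqueness.

## 5. Conclusion

We have extended the square root law for robust stock allocation to arbitrary horizons and nonidentical, uncorrelated retailers, with sharp constants at every depth. Under common variances and weights and conditions (C1) and (C2), the effect of risk pooling has an exact closed form. For three or more periods at shallow depth, we have the bounds of Theorem 1 but no closed form. General correlation structures remain open. All of our results concern JML's target policies and worst-case objective.

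## Appendix. Proofs

We use the following known fact. A family of sets is *laminar* if any two members are nested or disjoint.

**Laminar rounding** (Edmonds 1970; Budish et al. 2013, Theorem 1). *Given two laminar families on a finite set, every real vector $\pi$ on that set is a convex combination of integer vectors $\pi'$ with $\lfloor\pi(A)\rfloor\le\pi'(A)\le\lceil\pi(A)\rceil$ for all $A$ in either family.*

Our first family always consists of the single cells and the rows. If $\pi\in\bar\Pi$, the vectors $\pi'$ are therefore patterns.

### A.1. Proof of Lemma 1

Let $\gamma_{is}=\sum_t\pi_{it}c^s_{it}$. Since $d_{is}-\hat d_{is}=m_{is}\varepsilon_{is}-(\sigma_{is}-m_{is})(\delta-\varepsilon_{is})$, summation by parts writes the maximand of $G(\pi)$ as

$$
\sum_{s<T}\sum_i\gamma_{is}E_{is}-\sum_{i,t}\pi_{it}\sum_{s<t}(\sigma_{is}-m_{is})(\delta-\varepsilon_{is}).\tag{7}
$$

For a level set $A$ of period $s$ with threshold $u_j$, let $I_A=\{i:\gamma_{is}\ge u_j\}$. Then $|I_A|=\pi(A)$, and

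$$
\sum_i\gamma_{is}E_{is}=\frac1{\delta\sqrt s}\sum_{A\text{ of period }s}a_A\sum_{i\in I_A}E_{is}.\tag{8}
$$

(a) The subtracted sum in (7) is nonnegative. Every $\varepsilon\in U$ satisfies $\sum_{i\in I}E_{is}\le\delta\sqrt s\,h(|I|)$. For $|I|>\bar n$, this follows by averaging over the subsets of $I$ of size $\bar n$. Now apply (8), and note that $h(n)\le b\sqrt n$ for $n\le N$.

(b) Let $f_s(n)=\min\{n,\sqrt{sn}\}$, a concave function with increments in $[0,1]$. For each $s<T$, order the retailers by decreasing $\gamma_{is}$. Give the $j$th retailer the value $e_{is}=\delta(f_s(j)-f_s(j-1))\in[0,\delta]$. By concavity,

$$\sum_{i\in I}e_{is}\le\delta f_s(|I|)\le\delta\sqrt{s|I|}\quad\text{for all }I.$$

The first inequality is an equality for $I=I_A$ when $A$ belongs to period $s$.

Consider retailer $i$, and let $t$ be its selected period, with $t=1$ for a zero row. Set $E_{i0}=0$, and $E_{is}=0$ for $s\ge t$. For $s=t-1,\dots,1$, set

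$$
E_{is}=\begin{cases}e_{is}&\text{if }\gamma_{is}>0,\\ E_{i,s+1}-\delta&\text{if }\gamma_{is}=0.\end{cases}
$$

By backward induction, $E_{is}\le\delta$, so the second case gives $E_{is}\le0$. Hence $E_{is}\le e_{is}$ for all $s<T$. Together with $E_{iT}=0$, this verifies the subset constraints. The increment $E_{i,s+1}-E_{is}$ equals $\delta$ in the second case. For every other $s$, it is at most $\delta$ because $E_{is}\ge0$. Thus $\varepsilon\in U$.

If $s<t$ and $\sigma_{is}>m_{is}$, then $s\ge2$ and $m_{i,s-1}=m_{is}$. Therefore $\gamma_{i,s-1}=0$ and $\varepsilon_{is}=\delta$. The subtracted sum in (7) vanishes, and (8) gives

$$G(\pi)\ge\sum_s\sum_{A\text{ of period }s}a_A\,f_s(\pi(A))/\sqrt s .$$

We have $\sqrt{sn}-f_s(n)\le s/4$, and this difference is zero if $n=0$ or $n\ge s$. The weights of period $s$ sum to at most $\delta\sqrt s\max_i\sigma_{i1}$. Both claims follow. □

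### A.2. Proof of Lemma 2

Let $\tilde\pi$ be a random pattern with independent rows and mean $\pi$. For a level set $A$, the variable $X=\tilde\pi(A)$ is a sum of independent Bernoulli variables. Its mean is $x=\pi(A)$, and its variance is at most $x$.

For $z\ge0$, we have $2\sqrt z-3z+z^2=\sqrt z(\sqrt z-1)^2(\sqrt z+2)\ge0$. If $x>0$, take $z=X/x$ to obtain $\mathrm E\sqrt X\ge\sqrt x-1/(2\sqrt x)$. Since also $\mathrm E\sqrt X\ge0$, it follows that $\mathrm E\sqrt X\ge\sqrt x-1/\sqrt2$ for all $x\ge0$.

By Lemma 1(b), $\mathrm E\,G(\tilde\pi)\ge\Gamma(\pi)-K/\sqrt2-K/4\ge\Gamma(\pi)-K$. Average (2) over $\tilde\pi$. □

### A.3. Proof of Theorem 1, Parts (1)–(3)

(1) Let $\omega_\pi\ge0$ be optimal dual multipliers for the pattern constraints. By complementary slackness, they are supported on binding patterns. They satisfy $\sum_\pi\omega_\pi\sum_i\pi_{it}/w_{it}\le1$, with equality when $B_t^*>0$. Since $B^*\ne0$, we have $\omega\ne0$. Take $\lambda=1/\sum_\pi\omega_\pi$ and $\pi^*=\lambda\sum_\pi\omega_\pi\pi$.

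(2) Choose a pattern $\pi^0$ with $Y\cdot\pi^0=S^0(y^*)$. Put $\ell=S^0(y^*)-Y\cdot\pi^*\ge0$. Average the binding constraints, and use Lemma 1(a) and the concavity of $\Gamma$. This gives $v_0\le Y\cdot\pi^*+b\Gamma^*$, that is,

$$R+\ell\le b\,\Gamma^*.\tag{9}$$

The upper bound follows.

For $u\in[0,1]$, apply Lemma 2 to $u^2\pi^*+(1-u^2)\pi^0$. By monotonicity and homogeneity, the pooled demand of this array is at least $u\Gamma^*$. Hence

$$x:=R+K\ge u\Gamma^*-u^2\ell .$$

If $\ell\le\Gamma^*/2$, take $u=1$ and use $\kappa\le\frac12$. Otherwise take $u=\Gamma^*/(2\ell)$, which gives $4x\ell\ge(\Gamma^*)^2$. By (9), $4x(b\Gamma^*+K-x)\ge(\Gamma^*)^2$, and so

$$2x\ge b\Gamma^*+K-\sqrt{(b\Gamma^*+K)^2-(\Gamma^*)^2}.$$

Let $b'=\sqrt{b^2-1}$, so that $b-b'=2\kappa$. The expression under the root equals $(b'\Gamma^*+K)^2+4K\kappa\Gamma^*$. Therefore $x\ge\kappa\Gamma^*-\sqrt{K\kappa\Gamma^*}$.

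(3) The upper bound follows from $\pi^*(A)\le N$. If $y^*_{i1}>v_i$, no binding pattern has a zero row $i$, because selecting period 1 would increase $Y\cdot\pi$ and leave $G$ unchanged. Thus $N'\le\sum_{i,t}\pi^*_{it}\le T\lambda w_{\max}$.

If $B_t^*>0$ and $t\ge2$, then $\sum_i\pi^*_{it}\ge\lambda w_{\min}$. Since $c^{t-1}_{it}\ge\sigma_{\min}$, we have $\nu_{t-1}(u,\pi^*)\ge\lambda w_{\min}$ for $u<\sigma_{\min}$. Substitute into (3). □

Part (4) is proved in Section A.12.

### A.4. Proof of Proposition 1

Let $x=\Gamma^*-R$. By (9), $x\ge\ell\ge0$. Let $\pi'=(\pi^*-\pi^0)^+$. For a retailer not counted in $D$, each unit of mass in $\pi'$ contributes at least $\eta$ to $\ell$. Hence $\sum_{i,t}\pi'_{it}\le D+x/\eta$. By monotonicity and subadditivity,

$$\Gamma^*\le\Gamma(\pi^0)+K\sqrt{D+x/\eta}.$$

Also $R\ge G(\pi^0)\ge\Gamma(\pi^0)-K/4$. Therefore

$$x\le K/4+K\sqrt D+K\sqrt{x/\eta}\le K/4+K\sqrt D+x/2+K^2/(2\eta),$$

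which is the first claim.

In the example, put $Y_{i0}=0$. For $0\le s<t\le T$, the difference $Y_{it}-Y_{is}$ equals $(t-s)\zeta i/N$ plus a term independent of $i$. Thus $D\le\binom{T+1}2(2\eta N/\zeta+1)$. Take $\eta=N^{-1/3}$. □

### A.5. Proof of Proposition 2

On $[0,N]$, the function $\phi(x)=\min_{0\le k<N}\{r(k)+g(k)x\}$ is the piecewise linear interpolation of $\sqrt x$ at the integers. Let

$$\hat S(y)=\max_{\pi\in\bar\Pi}\Big\{Y\cdot\pi+\sum_Aa_A\phi(\pi(A))\Big\}.$$

Write each minimum as a minimum over $\theta_A$, and apply the minimax theorem. This shows that $B\ge0$ is feasible for (5) exactly when $\hat S(y)\le v_0$. Lemma 1(a) gives $S\le\hat S$. Lemma 2 and $\phi(x)\le\sqrt x$ give $\hat S\le S+K$. The first two claims follow.

If $T=2$, then $G=\Gamma$ on $\Pi$ by Lemma 1, and the level sets are nested. Apply laminar rounding to a maximizer of $\hat S$, with the level sets as the second family. Since $\phi$ is affine between consecutive integers, the average objective value is unchanged. Hence $\hat S=S$. □

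### A.6. Proof of Proposition 3

We reduce from Numerical Matching with Target Sums, which is NP-complete (Garey and Johnson 1979, problem SP17). Given multisets $X=\{x_j\}$, $X'=\{x'_k\}$, and $Z$ of equally many positive integers, it asks whether $X$ can be paired with $X'$ so that the multiset of sums is $Z$.

*Preparation.* Add $\max X$ to every member of $X'$ and $Z$. Then append two copies each of $1$, $M$, and $M+1$ to $X$, $X'$, and $Z$, respectively, where $M$ exceeds all earlier targets and pair sums. Neither step changes the answer. Let $\Sigma$ be the multiset of all pair sums; each exceeds $\max X$. We may assume that $Z$ is a submultiset of $\Sigma$, since otherwise the answer is no.

*Retailers.* Create one retailer $i=(j,k)$ for each pair, with

$$\sigma_{i1}=x_j+x_k',\qquad\sigma_{i2}=x_k',\qquad\sigma_{i3}=x_k'/2,$$

and take $\delta=1$. Suppose that a set $J$ of retailers selects period 3 and all others select period 2. The positive coefficients $\gamma_{is}$ of Section A.1 then form the multisets

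$$\{x_j\}_{i\in J}\uplus\{x_j+x_k'\}_{i\notin J}\quad(s=1),\qquad\{x'_k\}_{i\in J}\quad(s=2).$$

Call the pattern *perfect* if these equal $M_1=X\uplus(\Sigma\setminus Z)$ and $M_2=X'$, respectively. Because all sums exceed $\max X$, this means that the first entries, second entries, and sums over $J$ form $X$, $X'$, and $Z$. So a perfect pattern exists exactly when the answer is yes.

*An affine upper bound.* Let $k_s(u)\le N$ count the members of $M_s$ that exceed $u$. Note that $k_2(u)\ge2$ for $u<M$, and $k_2(u)=0$ otherwise. Define $\Lambda_0(n)=2n$, and $\Lambda_k(n)=(n+k)/(2\sqrt k)$ for $k\ge1$. For integers $0\le n,k\le N$, the difference $\Lambda_k(n)-\sqrt n$ is zero if $n=k$, and at least $\Delta=1/(8N^{3/2})$ otherwise. Put

$$L(\pi)=\sum_{s=1}^2\sqrt s\int_0^\infty\Lambda_{k_s(u)}(\nu_s(u,\pi))\,du=L_0+\sum_{i,t}l_{it}\pi_{it}.$$

Here $l_{it}=\sum_s\sqrt s\int_0^{c^s_{it}}\Lambda'_{k_s(u)}\,du$. Consequently $l_{i1}=0$, $l_{i2}\le2\sigma_{i1}$, and $l_{i3}\le l_{i2}+\sigma_{i2}/2$.

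*Means.* With $F=4\max_i\sigma_{i1}$, choose the nonnegative means

$$\mu_{i1}=0,\qquad\mu_{i2}=F-l_{i2}-\sigma_{i2},\qquad\mu_{i3}=l_{i2}-l_{i3}+\sigma_{i2}/2.$$

At $B=0$, we then have $Y_{i1}\le F-1$, and $Y_{it}=F-l_{it}$ for $t=2,3$. Let $W=NF+L_0$. Then $Y\cdot\pi+L(\pi)=W$ if every retailer selects period 2 or 3. For every other pattern, this quantity is at most $W-1$.

*The gap.* Lemma 1 gives $G\le\Gamma\le L$, with equality throughout for a perfect pattern. Consider an imperfect pattern in which every retailer selects period 2 or 3. Its counts differ from $k_s$ on an interval of length at least one for some $s$, so $\Gamma\le L-\Delta$. Hence $S=W$ at $B=0$ if the answer is yes, and $S\le W-\Delta$ otherwise.

Finally, round each mean upward to a rational, with error below $\Delta/(8N)$. This increases $S$ by less than $\Delta/4$. Choose a rational $v_0$ within $\Delta/8$ of $W-\Delta/2$. These numbers are computable in polynomial time, since the integrands have polynomially many pieces. Then $B=0$ is infeasible exactly when the answer is yes. □

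### A.7. Proof of Lemma 3

Since $(z^*)^+\ge z^*$, the vector $(z^*)^+$ is feasible for (P′). At this vector, $Y_{i1}\ge0$ for all $i$. Replacing a zero row by period 1 then cannot decrease $Y\cdot\pi+G(\pi)$, so the proposed $B$ is feasible for (P).

Conversely, any feasible $B'$ gives a vector $z_t=B'_t/w_t$ feasible for (P′). Hence $\sum_tB'_t\ge\sum_{t\in\mathcal T}w_tz_t\ge\sum_{t\in\mathcal T}w_tz^*_t=\sum_tB_t$. □

### A.8. Proof of Theorem 2

For real $n\ge0$ with $\sum_tn_t=N$, let $V(n)$ be the maximum of $\bar Y\cdot\pi$ over nonnegative arrays with unit row sums and column sums $n$. This function is concave. The baseline constraints say that $z\cdot n\ge V(n)-v_0$ for all such $n$. Equivalently, $\sum_i\max_t(\bar Y_{it}-z_t)\le v_0$. Transportation duality gives

$$V(n^*)=\min_z\Big\{z\cdot n^*+\sum_i\max_t(\bar Y_{it}-z_t)\Big\},$$

and the minimand is unchanged by adding a constant to all $z_t$. Thus the baseline optimum $z^0$ exists and satisfies $z^0\cdot n^*=V(n^*)-v_0$.

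Define $L(n)=Q+q\cdot n$ and $z_t^*=z_t^0+q_t+Q/N$. Then $z^*\cdot n=z^0\cdot n+L(n)$ whenever $\sum_tn_t=N$. By (6), $L$ is obtained from $\Gamma$ by replacing each square root with its chord at $n_t^*$ or $N_t^*$.

*Feasibility.* The value $r(x)+Ng(x)$ is nonincreasing in $x\in[0,N]$, because consecutive chords cross at an integer at most $N$ and their slopes decrease. Each $n_t^*$ and $N_t^*$ with $t\ge2$ is at most $N_2^*$. By (C2), every chord in $L$ therefore dominates $n/\sqrt{\bar n}$ at $n=N$. It also does so at $n=0$. Hence it dominates $h$ at all integers in $[0,N]$. Lemma 1(a) gives $G(\pi)\le L(n)$, so $z^*$ is feasible.

*Optimality.* Apply laminar rounding to an array attaining $V(n^*)$. The second family consists of the columns and the unions of columns $t,\dots,T$. Each resulting pattern has no zero row, and its counts $n_t,N_t$ are roundings of $n_t^*,N_t^*$. Thus $\Gamma(n)=L(n)$.

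A level set of period $s$ has count $n_{s+1}$ or $N_{s+1}$. By (C1), this count is zero or at least $s$. Lemma 1(b) now gives $G(\pi)=L(n)$. Averaging the constraints of these patterns, we find that every feasible $z$ satisfies

$$z\cdot n^*\ge V(n^*)+L(n^*)-v_0=z^*\cdot n^*.\tag{10}$$

This proves part (1). Part (2) follows from $q_1=0$. Equality in (10) at $z^*$ forces every pattern in the mixture to bind, which proves part (3).

For part (4), let $z$ be optimal, and put $z'_t=z_t-q_t-Q/N$. All $n_t^*$ are positive, and the relevant integer parts are constant near $n^*$. The argument for (10) therefore shows that $z'\cdot n+v_0-V(n)\ge0$ for all $n$ near $n^*$ with sum $N$. Equality holds at $n^*$. The left-hand side is convex, so the inequality holds for all $n$. Hence $z'$ solves the baseline problem. □

### A.9. Proof of Corollary 1

For identical retailers, $V$ is linear and $z_t^0=\bar Y_t-v_0/N$ is optimal. Theorem 2 gives the targets, and the stated range of $v_0$ is the condition of Lemma 3. Since $Y_t=(v_0-Q)/N-q_t$ and $q_t\ge q_1=0$, we have $S^0=v_0-Q$. The expansion follows from $|r(x)-\frac12\sqrt x|\le\frac12g(x)$. □

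### A.10. Proof of Proposition 4

Let $n$ now denote the number of retailers selecting period 2. Then $G=\delta\sigma_1h(n)$. The upper bound is Lemma 1(a). For $n\ge1$, it is attained by setting $\varepsilon_{i1}=\delta/\sqrt{\min\{n,\bar n\}}$ for these retailers and all other entries to zero.

Let $k_0$ attain the maximum defining $Q'$, and put

$$\Lambda(n)=\frac{Q'}{\delta\sigma_1}\Big(1-\frac nN\Big)+\frac n{\sqrt{\bar n}}.$$

Then $\Lambda\ge h$ on $\{0,\dots,N\}$, with equality at $k_0$ and $N$, and $\Lambda(k_0)=\sqrt{k_0}$. For the proposed targets, the constraint indexed by $n$ reads $h(n)\le\Lambda(n)$. The targets are thus feasible, and the constraints at $k_0$ and $N$ bind.

Let $C$ be the chord at $k=\lfloor n_2^*\rfloor$. We have $C(k)\le\Lambda(k)$, and $C(N)<\Lambda(N)$ because (C2) fails. Hence $C<\Lambda$ on $(k,N]$. Since $C(k_0)\ge\sqrt{k_0}=\Lambda(k_0)$, we must have $k_0\le k$. So $n_2^*$ is a convex combination of $k_0$ and $N$. Averaging the two binding constraints proves optimality.

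With $u=\sqrt{k/N}$, the ratio defining $Q'$ equals $\sqrt N(u-bu^2)/(1-u^2)$. The identity $4\kappa(b-\kappa)=1$ gives

$$\kappa(1-u^2)-(u-bu^2)=(u-2\kappa)^2/(4\kappa)\ge0,$$

which proves the bound on $Q'$. □

### A.11. Proof of Proposition 5

Here $\hat d=\mu$ and $m_t=\sigma_t$. Summation by parts writes the maximand of $G(\pi)$ as

$$\sqrt{1-\rho}\sum_{s,i}\gamma_{is}E_{is}+\xi\sum_s\Big(\sum_i\gamma_{is}\Big)\sum_jE_{js}.$$

By (8) and $\sum_jE_{js}\le\delta\sqrt{sN}$, this is at most $\sqrt{1-\rho}\,\Gamma(n)+\chi\cdot n$.

For the rounded patterns of Section A.8, take $E_{is}=e_{is}$ for all $i$ and all $s<T$, and $E_{iT}=0$. These values lie in $[0,\delta]$ and satisfy the subset constraints, so $\varepsilon\in U$. They attain the bound, because $f_s(N)=\sqrt{sN}$ and each level count is zero or at least $s$. Section A.8 now applies with $L(n)$ replaced by $\sqrt{1-\rho}\,L(n)+\chi\cdot n$. Note that $\chi_1=0$. □

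### A.12. Proof of Theorem 1, Part (4)

Take $T=2$ and identical retailers with $v_i=0$.

*Upper constant.* Let $v_0=N(\bar d_1+2\delta\sigma_1)$, and take $\mu_2$ so large that $B=0$ is infeasible. At an optimum, $S(y^*)=v_0$ by part (1). Since $G\le N\delta\sigma_1$ and $Y_1\le\bar d_1$, it follows that $Y_2>Y_1^+$. So $\pi^0$ selects period 2 for every retailer, and

$$R\ge G(\pi^0)=b\,\delta\sigma_1\sqrt N\ge b\,\Gamma^*.$$

*Lower constant.* Let $p=w_2/(w_1+w_2)$, and fix $0<\eta<\delta\min_t\sigma_t$.

If $b=1$, take $v_0=Q+N\eta$. Corollary 1 gives an optimal solution of (P) with $R=Q$.

If $b>1$, choose $p$ close enough to 1 that $(1+p)/(2\sqrt p)<b$. Then (C2) fails for large $N$. Take $v_0=Q'+N\eta$. The targets of Proposition 4 satisfy $y_1^*=\eta$ and $y_2^*+\mu_1<\eta$, because $Q'<\delta\sigma_1N/\sqrt{\bar n}$. By Lemma 3, they solve (P), and $R=Q'$.

In both cases, $B_1^*,B_2^*>0$ and every retailer receives stock in period 1. Binding patterns therefore have no zero row, and part (1) forces $\sum_i\pi^*_{i2}=Np$. Hence $\Gamma^*=\delta\sigma_1\sqrt{Np}$. As $N\to\infty$, the ratio $R/\Gamma^*$ tends to $\frac12=\kappa$ when $b=1$. When $b>1$, it is at most $\kappa/\sqrt p$, which is below $\kappa'$ for $p$ close to 1. □
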